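# The Control Cost of Resynchronising a Secrecy Code in Networked Control Systems over Lossy Wireless Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acknowledgement-based secrecy codes lock out an eavesdropper that misses a packet. They also lock out a controller whose decoding memory has been lost or replaced. We determine the least excess control cost at which such a controller can resume decoding, when the packets may leak at most $\beta$ per step, in total variation, beyond what the overheard control inputs reveal. The setting is a linear Gaussian loop in steady state with a nondegenerate private watermark and independent Bernoulli losses. Packets have unlimited precision, truthful acknowledgements are the only explicit feedback, and the controller retains no secret shared with the encoder. As $\beta\to0$, the optimum over all causal codes and recovery policies is $(\kappa+o(1))\ln(1/\beta)$, and we characterise $\kappa$ exactly. If the plant is not open-loop stable, it is optimal to signal to the sensor through the plant, and $\kappa$ does not depend on the eavesdropper's channel. If the plant is stable, it is optimal either to signal or to switch the input off and wait.

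## I. INTRODUCTION

Wireless networked control systems (NCSs) are exposed to both eavesdropping and packet forgery. Mohammadi, Dey and Naha [1] address the two threats together. Their sensor transmits $y_t-M^{t-\tau}y_\tau$, where $\tau$ is the last acknowledged time and $M$ is unstable. Their controller adds a watermark to its input and runs a cumulative sum (CUSUM) test. An eavesdropper that misses a delivered packet, which is called a critical event, loses the decoding reference.

The attack in [1] never ends. Suppose that it does. A single delivered packet altered by $\Delta$ at time $t_a$ leaves the error $M^{t-t_a}\Delta$ in every measurement decoded afterwards, so the controller is in the same position as the eavesdropper. A restart has a similar effect. One could modify the code to readmit such a controller, but the same mechanism would sometimes readmit the eavesdropper. We therefore ask: *how much control performance must be given up to readmit the controller while keeping the eavesdropper out?*

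The controller has two advantages. Its receptions are the ones that are acknowledged, and it can move the plant. We determine the best use of both.

### A. Related Work

**State Privacy.** State-secrecy codes were introduced in [2]. Switching between encoded and plain packets, to withstand false acknowledgements, is studied in [3], and a scheme without acknowledgements in [4]. These works analyse specific families of encoders for remote estimation. Re-keying in encrypted control is studied in [5], with the cost of a re-key as a model parameter. We know of no earlier lower bound on the control cost of resynchronisation that holds for general codes.

**Keys from Packet Losses.** Combining acknowledged packets into a key is an established technique [6], [7], and [8] is a recent scheme built on the eavesdropper's loss of synchronisation. Decoding from a finite window of packets is the principle of self-synchronising ciphers [9]. Our code uses both ideas. Its new feature is that a detector at the sensor sets the window length.

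**Signalling through the Plant.** The capacity of a plant used as a channel under a quadratic cost is studied in [10], [11]. Kullback–Leibler divergence (KLD) per unit cost appears in [12], and the optimality of single-frequency watermarks in [13]. We borrow the window-limited CUSUM statistic and the general change-of-measure method from [14]. Our problem differs in that the controller has no usable measurements while it signals, and the encoder is itself a design variable.

### B. Our Contributions

Under the model of Section II, we obtain the following results.

1. We construct a code that leaves the nominal loop unchanged, meets any leakage level $\beta>0$, and readmits a controller that has lost all shared secrets.
2. We prove that it is first-order optimal as $\beta\to0$. The lower bound covers nonlinear and randomised codes, multivariable plants, and losses on both links.
3. We show that a stronger nominal watermark, which [1] uses to improve attack detection, raises the price of signalling.
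4. We give spectral formulas for the optimal constant when the legitimate link is lossless.

### C. Organisation of the Paper

Section II formulates the problem and Section III describes the code. Section IV states the main theorem, Section V evaluates an example, and Section VI discusses limitations. All proofs are in the Appendix.

### D. Notation

We write $y_{i:j}$, $y_{<t}$ and $y_{\le t}$ for segments of a sequence. The norm $\|\cdot\|$ is Euclidean for vectors and sequences, spectral for matrices, and total variation (the supremum over events) for differences of probability measures. Also, $\|s\|_\Lambda^2=s^\top\Lambda s$. The Frobenius norm, determinant and spectral radius are $\|\cdot\|_F$, $|\cdot|$ and $\rho(\cdot)$. A conditional law is $\mathcal L(\cdot\mid\cdot)$. Throughout, $h=\ln(1/\beta)$, and $o_P$, $O_P$ denote orders in probability as $h\to\infty$.

## II. PRELIMINARIES: SYSTEM AND THREAT MODELS

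### A. Plant Model

For $t\in\mathbb Z$, let
$$x_{t+1}=Ax_t+Ba_t+w_t,\qquad y_t=Cx_t+v_t\in\mathbb R^p, \tag{1}$$
where $a_t$ is the applied input.

**Assumption 1 (Noises).** The noises $w,v$ and the watermark $e$ are mutually independent, i.i.d., zero-mean Gaussian sequences with covariances $Q,R,\Sigma_e\succ0$.

We write $\omega_t$ for $(w_t,v_t,e_t)$ scaled to unit covariance.

### B. Lossy Channel Model

Packet $t$ is *delivered* to the controller if $\delta_t=1$, and *intercepted* if $\delta^e_t=1$. These sequences are i.i.d. Bernoulli, independent of each other and of $\omega$, with means $\bar\delta_u\in(0,1]$ and $\bar\delta_e\in(0,1)$. In [1], both means are set by the transmission energy. Define
$$p_c=\bar\delta_u(1-\bar\delta_e),\qquad \lambda=\ln(1/\bar\delta_e),\qquad \theta=\bar\delta_u\lambda .$$
The sensor learns $\delta_t$ from a truthful acknowledgement. It receives no other messages and does not observe $a$ or $e$.

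### C. Estimator and Controller

Let $\hat x_t$ be the Kalman estimate based on the applied inputs and the genuine measurements at delivery times up to $t$ [15]. Its error $\tilde x_t=x_t-\hat x_t$ depends only on $(w,v,\delta)$. The *nominal* input is $a_t=L\hat x_t+e_t$. With $F=A+BL$ and $d_t=a_t-L\hat x_t$, every input gives
$$x_{t+1}=Fx_t+B(d_t-L\tilde x_t)+w_t. \tag{2}$$

Call a process *regular* if it has finite second moment and equals $\sum_{i\le t}H_{t,i}\omega_i$, where each $H_{t,t-j}$ is a time-invariant function of $(\delta_t,\delta_{t-1},\dots)$. Regular processes are stationary and ergodic.

**Assumption 2 (Steady state).** We have $\rho(F)<1$ and $(1-\bar\delta_u)\rho(A)^2<1$, and $G(z)=C(zI-F)^{-1}B$ is not identically zero. The filter is in steady state, with $\tilde x$ regular and having a finite moment of some order above two.

The conditions on the losses and the filter hold whenever some constant-gain filter is mean-square stable. Indeed, such a filter is also stable in a slightly higher moment, and its error covariance dominates the Kalman covariance for each $\delta$.

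For a fixed $\Lambda\succ0$ and any signal $s$, put
$$U_N(s)=\sum_{t=0}^{N-1}\|s_t\|_\Lambda^2 .$$
We measure control cost by $U_N(d)$. When $L$ is the linear-quadratic gain and $\Lambda$ is the input weight plus $B^\top SB$, with $S$ the Riccati solution, this is the usual excess-cost term obtained by completing the square.

### D. Eavesdropping Model

A *code* sends packets $z_t=\psi_t(y_{\le t},\delta_{<t},\varrho)$ with values in a standard Borel space. The seed $\varrho$ is independent of $(\omega,\delta,\delta^e)$ and may include a pre-shared key. A controller holding that key and all delivered packets must recover $y_t$ at every delivery. The nominal loop is therefore the same for all codes.

As in [1], the eavesdropper overhears the acknowledgements and the applied inputs. Let $Z_{\mathcal T}$ be the packets it intercepts during $\mathcal T$.

**Definition 1.** A code is *$\beta$-secret* if, in the nominal loop and for every finite interval $\mathcal T$,
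$$\mathbb E\,\big\|\mathcal L(Z_{\mathcal T}\mid\omega,\delta,\delta^e)-\mathcal L(Z_{\mathcal T}\mid a,\delta,\delta^e)\big\|\le \beta\,\#\mathcal T. \tag{3}$$

In words, the intercepted packets can be simulated from the public signals, with an error of at most $\beta$ per step.

**Remark 1.** The divergence result of [1] concerns an eavesdropper that runs the legitimate decoder. Divergence cannot be required of every eavesdropper, since the zero estimate has bounded mean-square error in a stabilised loop. This is why we use (3). The deterministic linear code of [1] does not satisfy (3) for small $\beta$.

### E. Attack and Recovery Model

The loop is nominal for $t<0$. At time $0$, the controller finds that it has lost its key and all earlier packets. It chooses $a_t$ using $\delta_{\le t}$, an independent seed $\varrho'$, and the packets delivered in $[0,t]$. We also allow it to know the whole physical past $\omega_{<0}$, although our policies do not use this.

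This model covers a restart that preserves the reception log. For codes without a pre-shared key, it also covers an attacker that has decoded every packet so far, replaced it by one encoded with its own seed, and left at time $0$.

**Definition 2.** A *recovery policy* is such an input rule, together with an almost surely finite stopping time $T$ at which the controller outputs $y_T$ correctly with probability one. The *recovery cost* is
$$J(\beta)=\inf\mathbb E\,U_T(d),$$
where the infimum is over all $\beta$-secret codes and recovery policies.

## III. PROPOSED RECOVERY MECHANISMS

### A. Test Signal at the Sensor

Using the nominal law, the sensor computes
$$V_t=\operatorname{Cov}(y_t\mid y_{<t},\delta)\succeq R,\qquad \gamma_t=V_t^{-1/2}\big(y_t-\mathbb E[y_t\mid y_{<t},\delta]\big).$$
These formulas involve $\delta$ only through $\delta_{<t}$. In the nominal loop, the resulting sequence $\gamma^{\rm n}$ is i.i.d. standard Gaussian given $\delta$.

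Let $f_N$ and $\Sigma_N$ be the nominal density and covariance of $y_{0:N}$ given $(y_{<0},\delta)$. By (2), adding a signal $s$ supported on $t\ge0$ to $d$ adds $Gs$ to $y$. It therefore adds $\mathcal Gs$ to $\gamma$, where $\mathcal G$ is $G$ followed by the inverse block Cholesky factor of $\Sigma_N$. The operator $\mathcal G$ is strictly causal, and its coefficients are time-invariant functions of the reception history.

The watermark $e_{\ge0}$ contributes an independent term $Ge$ to $y$. Hence $\Sigma_N\succeq G\Sigma_eG^\top$, reading $G$ as a block Toeplitz matrix, and for almost every $\delta$,
$$\|\mathcal Gs\|\le\|\Sigma_e^{-1/2}s\|. \tag{4}$$

A superscript $\circ$ denotes the *free response*, obtained with $a_t=0$ for $t\ge0$. Any input can be written as
$$a_t=L\bar x_t+s_t,\qquad \bar x_{t+1}=A\bar x_t+Ba_t,\qquad \bar x_0=0. \tag{5}$$
Then, with all signals restricted to $t\ge0$, linearity gives
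$$d=d^\circ+s,\qquad \gamma=\gamma^\circ+\mathcal Gs=\gamma^{\rm n}+\mathcal G(d-e). \tag{6}$$

### B. Encoding–Decoding Scheme

Let $S_t\ge0$ be a function of $(y_{\le t},\delta_{<t})$ whose nominal law satisfies $\mathbb Ee^{S_t}\le m_S$ for all $t$. Set
$$h'=h+\ln\frac{2m_S}{p_c},\qquad n_t=\min_{i\le t}\Big\{\Big\lceil\frac{(h'-S_i)^+}{\lambda}\Big\rceil+\sum_{j=i}^{t-1}\delta_j\Big\}. \tag{7}$$
Let $\mathcal W_t$ consist of the last $n_t$ delivery times before $t$.

Each packet carries a fresh nonce $r_t=(r_{t,j})_{j>t}$, whose entries are independent and uniform on $[0,1)^{p+1}$. For a fixed Borel injection $\phi:\mathbb R^p\to[0,1)^p$, the sensor sends
$$z_t=\Big(r_t,\ \ (\phi(y_t),0)+\sum_{i\in\mathcal W_t}r_{i,t}\ \bmod 1\Big). \tag{8}$$
Thus the sensor keeps a queue of acknowledged nonces and discards the oldest ones as $S_t$ rises.

The decoder subtracts the entries of its last $n$ nonces, for $n=0,1,\dots$, until the last coordinate vanishes. Almost surely this happens only for $n=n_t$.

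**Theorem 1.** *Under Assumptions 1 and 2, the code (7)–(8) is $\beta$-secret. Whatever input it applies, a controller that starts listening at time $0$ decodes every packet delivered at or after any time $i\ge0$ for which*
$$S_i+\lambda\sum_{j=0}^{i-1}\delta_j\ge h'. \tag{9}$$
*After its first successful decoding, it decodes every delivered packet.*

*Proof.* See Appendix A.

### C. Recovery Policies

**Waiting.** The controller applies zero input. The sensor runs a CUSUM test for an uncontrolled plant, so both terms in (9) grow linearly in time.

**Signalling.** The controller applies a short burst of amplitude of order $\sqrt h$. The sensor tests the energy of $\gamma$, and the first term in (9) reaches the threshold by itself.

## IV. STATISTICAL PERFORMANCE ANALYSIS

### A. Performance Metrics

Put $I_N(s)=\frac12\sum_{t=0}^N\|(\mathcal Gs)_t\|^2$. The largest KLD per unit of control cost is
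$$g=\sup\frac{\mathbb E\,I_N(s)}{\mathbb E\,U_N(s)}. \tag{10}$$
The supremum is over all $N$ and all signals with $s_t$ a function of $\delta_{\le t}$ and $0<\mathbb EU_N(s)<\infty$. By (4) and $G\not\equiv0$, we have $0<g<\infty$.

Let $q_N(\cdot\mid x_0)$ be the density of the free output given $x_0$, and define
$$\ell_N=\ln q_N(y^\circ_{0:N}\mid x_0)-\ln f_N(y_{0:N}). \tag{11}$$
Write $\ell_N^\circ$ for its value under zero input, and fix the horizon $\bar N=\lceil2h/\theta\rceil$.

**Lemma 1.** *Let Assumptions 1 and 2 hold, with $\rho(A)<1$.*

*(i) There are constants $c_0,D_0\ge0$ such that*
$$\max_{N\le\bar N}|U_N(d^\circ)-c_0N|=o_P(h),\qquad \max_{N\le\bar N}|\ell^\circ_N-D_0N|=o_P(h).$$

*(ii) Let $N\le\bar N$ and a vector $b$ be random, with $(N,b,\omega_{<0},\delta)$ independent of $\omega_{\ge0}$. Then the inner product of $b$ with $d^\circ_{0:N}$, or with $\gamma^\circ_{0:N}$, is $\|b\|\,o_P(\sqrt h)$.*

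*Proof.* See Appendix B, where (B.1) gives the constants.

Here $c_0$ is the cost per step of leaving the plant uncontrolled, and $D_0$ is the KLD rate that this presents to the sensor.

### B. The Optimal Recovery Cost

**Theorem 2.** *Under Assumptions 1 and 2,*
$$\lim_{\beta\to0}\frac{J(\beta)}{\ln(1/\beta)}=\kappa:=\begin{cases}\dfrac1g,&\rho(A)\ge1,\\[2ex] \min\Big\{\dfrac1g,\ \dfrac{c_0}{D_0+\bar\delta_u\ln(1/\bar\delta_e)}\Big\},&\rho(A)<1.\end{cases} \tag{12}$$
*Codes of the form (7)–(8) approach this limit.*

*Proof.* Appendix C proves the upper bound and Appendix D the lower bound.

**Remark 2.** No combination of waiting and signalling improves on the better of the two, to first order. For $\rho(A)\ge1$, degrading the eavesdropper's channel does not change $\kappa$. Whenever $\kappa>0$, a code with zero leakage admits no recovery at finite expected cost.

**Corollary 1.** *Let Assumptions 1 and 2 hold.*

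*(i) Replacing $\Sigma_e$ by $\Sigma_e+\Delta$, with $\Delta\succ0$, increases $1/g$ by at least $2\lambda_{\min}(\Lambda\Delta)$.*

*(ii) Let $\bar\delta_u=1$, and let $\Phi$ be the nominal spectral density of $y$. Then*
$$g=\tfrac12\max_{|z|=1}\lambda_{\max}\big(\Lambda^{-1}G^*\Phi^{-1}G\big).$$
*If also $\rho(A)<1$ and $\Phi_0$ is the output spectral density of the uncontrolled plant, then*
$$D_0=\frac1{4\pi}\int_{-\pi}^{\pi}\Big(\operatorname{tr}(\Phi^{-1}\Phi_0)-p-\ln|\Phi^{-1}\Phi_0|\Big)(e^{\mathrm iu})\,du .$$

*Proof.* See Appendix E.

For a single-input plant with $\rho(A)\ge1$, part (i) says that each additional unit of per-step cost spent on the watermark raises $\kappa$ by at least two.

## V. NUMERICAL RESULTS

Consider a scalar plant with $B=C=1$ and $\bar\delta_u=1$. Let $K$ and $\Gamma$ be the controller's Kalman gain and innovation variance. Then
$$\Phi(z)=\frac{\Gamma|z-F(1-K)|^2+\Sigma_e}{|z-F|^2},\qquad \frac1g=2\Lambda\Big[\Gamma\big(1-|F|(1-K)\big)^2+\Sigma_e\Big].$$
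For $|A|\ge1$, the second expression is $\kappa$.

For a stable example, take $A=0.8$, $Q=0.68$, $R=1$, $\Sigma_e=0.1$, $L=-0.4$ and $\Lambda=2$. This gives $K=1/2$, $\Gamma=2$, $1/g=5.52$, $c_0=4/9$ and $D_0\approx0.0728$. The table evaluates (12). It also shows the constant $c_0/\theta$ for waiting under a fixed-window code, for which $S_t\equiv0$.

| $\bar\delta_e$ | 0.76 | 0.90 | 0.95 | 0.99 | 0.999 |
|---|---|---|---|---|---|
| Fixed window | 1.62 | 4.22 | 8.66 | 44.2 | 444 |
| Optimal $\kappa$ | 1.28 | 2.49 | 3.58 | 5.36 | 5.52 |
| Optimal policy | wait | wait | wait | wait | signal |

The fixed-window constant diverges as $\bar\delta_e\to1$, whereas $\kappa$ never exceeds $1/g$.

## VI. CONCLUSIONS

In the model studied here, the least cost of readmitting a desynchronised controller is $(\kappa+o(1))\ln(1/\beta)$. It is approached by placing a detector at the sensor and letting it shorten the key.

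The construction uses packets of unlimited precision, and we have not determined the effect of a finite packet size. With losses on the legitimate link, $g$ is given by the induced norm (10) rather than in closed form. The lower bound need not hold if the controller retains a secret or has an additional authenticated link to the sensor.

## VII. APPENDIX

### A. Proof of Theorem 1

Call $t$ *exposed* if every packet in $\mathcal W_t$ was intercepted. Given $(\omega,\delta)$, this has probability $e^{-\lambda n_t}$. In the nominal loop, $S_i$ is independent of $\delta_{\ge i}$, and $\mathbb Ee^{-\lambda\delta_j}=1-p_c$. Therefore
$$\mathbb P(t\text{ exposed})\le\sum_{i\le t}e^{-h'}\,\mathbb Ee^{S_i}\,(1-p_c)^{t-i}\le\beta/2 .$$

Condition on $(\omega,\delta,\delta^e)$. If $t$ is not exposed, the sum in (8) contains an entry $r_{i,t}$ of a missed nonce, and this entry occurs in no other intercepted packet. If $\mathcal T$ contains no exposed time, all components of $Z_{\mathcal T}$ are thus independent and uniform.

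The first law in (3) is consequently within $\beta\,\#\mathcal T/2$ of this uniform law in mean. By convexity, so is the second. This proves (3).

Condition (9) gives $n_i\le\sum_{j=0}^{i-1}\delta_j$, which means that the controller holds all nonces in $\mathcal W_i$. This property persists because $n_{t+1}\le n_t+\delta_t$. ∎

### B. Proof of Lemma 1

*Step 1 (stationary approximation).* Write $\xi\sim\xi'$ if $\sum_{t=0}^N\mathbb E\|\xi_t-\xi'_t\|^2=o(N)$. By (4) and causality, $\mathcal G$ preserves this relation.

For a regular process $\xi$ with coefficients $H$, let $\xi_t^+=\sum_{i=0}^tH_{t,i}\omega_i$. Stationarity gives
$$\mathbb E\|\xi_0\|^2=\sum_{j\ge0}\mathbb E\|H_{0,-j}\|_F^2=\sum_{j\ge0}\mathbb E\|H_{j,0}\|_F^2 .$$
The first series shows that $\xi\sim\xi^+$. The second, with (4), shows that the coefficients $(\mathcal GH_{\cdot,i})_t$ define a regular process $\xi'$. It satisfies $\xi'^+=\mathcal G\xi^+$, so $\mathcal G(\xi_{\ge0})\sim\xi'$.

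Let $x^{\rm s}_t=\sum_{i<t}A^{t-1-i}w_i$ and $d^{\rm s}=-L(x^{\rm s}-\tilde x)$. The process $d^{\rm s}$ is regular, and $d^\circ_t-d^{\rm s}_t=-LA^t(x_0-x_0^{\rm s})$ has finite mean total energy. By (6), $\gamma^\circ\sim\gamma^{\rm s}$ for a regular process $\gamma^{\rm s}$.

*Step 2 (part (i)).* Factorising the two densities in (11) gives
$$\ell^\circ_N=\tfrac12\sum_{t=0}^N\big(\|\gamma^\circ_t\|^2-\|\epsilon_t\|^2+\ln|V_t|-\ln|\Gamma_t|\big).$$
Here $\epsilon_t$ and $\Gamma_t$ are the normalised innovation and the innovation covariance of the lossless Kalman filter started from $x_0$. The $\epsilon_t$ are i.i.d. standard Gaussian, and $\Gamma_t$ converges to some $\Gamma^\star\succeq R$. The ergodic theorem and Step 1 give (i), with
$$c_0=\mathbb E\|d_0^{\rm s}\|_\Lambda^2,\qquad D_0=\tfrac12\big(\mathbb E\|\gamma_0^{\rm s}\|^2-p+\mathbb E\ln|V_0|-\ln|\Gamma^\star|\big). \tag{B.1}$$
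We have $D_0\ge0$ because $\mathbb Ee^{-\ell_N^\circ}=1$.

*Step 3 (part (ii)).* The process $x^{\rm s}-\tilde x$ obeys a recursion with the stable matrix $A$, driven by the Kalman corrections. Given $\delta$, these are uncorrelated and have covariance at most $\operatorname{Cov}(x_0^{\rm s})$. Hence the conditional covariance operator of $d^{\rm s}$ is bounded uniformly in $\delta$.

The same holds for $d^{{\rm s},+}$ and, by (4), for $\gamma^{{\rm s},+}=\gamma^{{\rm n},+}+\mathcal G(d^{{\rm s},+}-e)$. Given $(N,b,\omega_{<0},\delta)$, their inner products with $b$ have mean zero and variance $O(\|b\|^2)$. By Step 1 and Cauchy–Schwarz, passing to $d^\circ$ and $\gamma^\circ$ changes these inner products by $\|b\|\,o_P(\sqrt h)$. ∎

### C. Proof of Theorem 2: Upper Bound

Fix $\eta\in(0,1/12)$, and let $T$ be the first successful decoding time.

**Waiting, for $\rho(A)<1$.** Let
$$\ell_{i,t}=\ln q_{t-i}(y_{i:t}\mid0)-\ln f(y_{i:t}\mid y_{<i},\delta),\qquad S_t=\max_{t-\bar N\le i\le t}(\ell_{i,t})^+,$$
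where $f$ is the nominal conditional density. Each $e^{\ell_{i,t}}$ has nominal mean one. We may take $m_S=\bar N+2$, so $h'=h+O(\ln h)$.

Apply zero input. Given $x_0$, the difference $\ell_{0,N}-\ell^\circ_N$ is Gaussian with mean $-\varsigma^2/2$ and variance $\varsigma^2\le\sum_t\|R^{-1/2}CA^tx_0\|^2$. It is therefore $O_P(1)$.

By Lemma 1, (9) holds at $N=\lceil(1+\eta)h/(D_0+\theta)\rceil$ with probability tending to one. The next delivery takes $O_P(1)$ steps, so $U_T(d)\le c_0N+o_P(h)$.

Moreover, $T$ never exceeds the time $\bar T$ of delivery number $\lceil h'/\lambda\rceil+1$. Given $\delta$, each $d^{\rm s}_t$ is Gaussian with uniformly bounded covariance, so $\mathbb E[U_{\bar T}(d^{\rm s})^2]=O(h^2)$. Since $d^\circ-d^{\rm s}$ has integrable total energy, $U_T(d)/h$ is uniformly integrable. Hence
$$\limsup J(\beta)/h\le(1+\eta)c_0/(D_0+\theta).$$

**Signalling, for any $A$.**

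*Step 1 (design).* By (10), (4) and truncation, there are $N_0$ and a bounded signal $s^*$ on $[0,N_0)$, adapted to $\delta$, such that $\mathbb EU_{N_0}(s^*)=1$ and $\mathbb EI_{N_0}(s^*)>(1-\eta)g$. For an integer $k$, set $N_1=kN_0$, $t_1=N_1+k$ and
$$S_t=\frac{1-\eta}2\sum_{i=t-N_1}^t\|\gamma_i\|^2 .$$
Then $m_S=\eta^{-p(N_1+1)/2}$, so $h'=h+O(1)$ for fixed $k$.

Let $s^{(j)}$ be the rule $s^*$ shifted by $jN_0$ steps, and let $\chi_j$ be independent uniform signs. For $t<t_1$, apply (5) with
$$s=\alpha\sum_{j=0}^{k-1}\chi_js^{(j)},\qquad \alpha^2=\frac{(1+6\eta)h}{gk}.$$
Thus $\mathbb EU_{t_1}(s)=(1+6\eta)h/g$.

*Step 2 (the burst usually succeeds).* Given $\delta$, the mean of $I_{N_1}(s)/\alpha^2$ is at least the sum of $k$ shifted copies of $I_{N_0}(s^*)$. The $s^{(j)}$ are bounded and have disjoint supports. By (4), the Gram matrix of their responses has bounded spectral norm, so the conditional variance is $O(k)$.

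By the ergodic theorem and Chebyshev's inequality,
$$I_{N_1}(s)\ge(1-2\eta)(1+6\eta)h\ge(1+3\eta)h$$
on an event that does not depend on $h$ and whose probability tends to one as $k\to\infty$.

The vector $\gamma^\circ_{0:N_1}$ does not depend on $h$, and $(1-\eta)(1+3\eta)>1$. On that event, therefore, $S_{N_1}\ge h'$ for all large $h$. Any delivery in $[N_1,t_1)$ then completes the recovery. With $\mathcal E=\{T\ge t_1\}$, we obtain
$$\lim_{k\to\infty}\limsup_{h\to\infty}\mathbb P(\mathcal E)=0. \tag{C.1}$$

*Step 3 (further attempts).* Let $r\ge1$ be minimal with $CF^{r-1}B\ne0$, and choose $b$ with $\|CF^{r-1}Bb\|=1$. Choose $\nu$ so large that
$$\rho_1:=1-\bar\delta_u+2/\nu\quad\text{satisfies}\quad\rho_1\max\{1,\rho(A)\}^2<1.$$
For $t\ge t_1$, use
$$s_t=\nu\sqrt{h\|V_{t+r}\|}\;\xi_t\,b,$$
with $\xi_t$ independent and uniform on $[-1,1]$. By (2), the nominal $y_{\le t+r}$ involves $\tilde x$ only up to time $t$. So $V_{t+r}$ depends only on $\delta_{\le t}$, and the rule is causal. For the analysis we continue it beyond $T$.

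The innovation $\gamma_{t+r}$ is affine in $\xi_t$, with a slope of norm at least $\nu\sqrt h$, and does not involve $\xi_{>t}$. Given $(\omega,\delta,\chi,\xi_{<t})$, the probability that $\|\gamma_{t+r}\|<2\sqrt h$ is thus at most $2/\nu$. Otherwise $S_{t+r}\ge h'$, for large $h$.

Let $\tau_t$ be the last delivery time at or before $t$. If $T>t$, all attempts in $[t_1,\tau_t-r]$ have failed. Hence, for $t\ge t_1$,
$$\mathbb P(T>t\mid\omega,\delta,\chi)\le1_{\mathcal E}\,\pi_t,\qquad \pi_t:=(2/\nu)^{(\tau_t-r-t_1+1)^+}.$$
The variable $\pi_t$ depends only on $\delta_{t_1:t}$. For $j=t-t_1-r+1\ge0$,
$$\mathbb E\pi_t\le\sum_{i=0}^j(1-\bar\delta_u)^i(2/\nu)^{j-i}\le\rho_1^{\,j}.$$

*Step 4 (cost).* By Assumption 2 and (2), $\|V_t\|$ has a finite moment of order above one. Hölder's inequality shows that $\Xi=\sum_{t\ge t_1}\|V_{t+r}\|\pi_t$ is integrable. Its law depends on neither $k$ nor $h$, and
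$$\mathbb EU_T(s)/h\le(1+6\eta)/g+\nu^2\|b\|_\Lambda^2\,\mathbb E[1_{\mathcal E}\Xi].$$
By (C.1), the last term vanishes as $h\to\infty$ and then $k\to\infty$.

It remains to bound $d_t^\circ=-L(x_t^\circ-\tilde x_t)$. Since $x^\circ_t$ is independent of $\pi_t$, the choice of $\rho_1$ gives $\sum_t\mathbb E[\|x^\circ_t\|^2\pi_t]<\infty$. Hölder's inequality gives the same for $\tilde x_t$. So $\mathbb EU_T(d^\circ)=O(1)$ for fixed $k$.

By (6) and Minkowski's inequality, $\limsup J(\beta)/h\le(1+6\eta)/g$. Letting $\eta\to0$ in both constructions proves the upper bound. ∎

### D. Proof of Theorem 2: Lower Bound

Assume $\kappa>0$. Take any sequence of $\beta$-secret codes and recovery policies with $h\to\infty$, and fix $\eta\in(0,1/4)$.

We compare the recovery experiment with a *blind* experiment, whose probability and expectation are $\bar{\mathbb P}$ and $\bar{\mathbb E}$. In the blind experiment, the encoder is fed dummy measurements from time $0$ on. They are generated causally, with fresh randomness, from the nominal law given $(y_{<0},\delta)$. The controller follows the same policy, so $(a,\omega_{<0},\delta)$ is independent of $\omega_{\ge0}$.

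Steps 1–3 show that the two experiments are indistinguishable until $\ell_N+\theta N$ is close to $h$. Steps 4–6 bound the cost of getting that far.

*Step 1 (the inputs do not determine the outputs).* In the nominal loop, let $Y=y_{0:N}$ and $\Sigma'_N=\operatorname{Cov}(Y\mid y_{<0},a,\delta)$. Let $H_N$ be the coefficient matrix from $v_{0:N}$ to $\tilde x_{\ge0}$. By the stationarity identity in Appendix B, which holds for every regular process, $\mathbb E\|H_N\|_F^2=O(N+1)$.

Add a vector $b$ to $v_{0:N}$, and add $LH_Nb$ to $e$. This leaves $e-L\tilde x$ unchanged, and hence also $x$, $a$ and $y_{<0}$. It shifts $Y$ by $b$.

Given $\delta$, this perturbation of $\omega$ is orthogonal to the conditioning functionals. Its squared norm is $O(1+\|H_N\|_F^2)\|b\|^2$, and it changes $b^\top Y$ by $\|b\|^2$. Projecting onto it gives
$$\Sigma_N'\succeq c_1(1+\|H_N\|_F^2)^{-1}I$$
for a constant $c_1>0$.

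Both $\|H_N\|_F^2$ and $\operatorname{tr}\Sigma_N$ are nondecreasing in $N$ and are $O_P(h)$ at $N=\bar N$. With the law of large numbers, it follows that the event $\mathcal A$ on which
$$\Sigma'_N\succeq h^{-3}\Sigma_N,\qquad \lambda\sum_{t=0}^N\delta_t\le\theta N+\frac{\eta h}2\qquad\text{for all }N\le\bar N$$
has probability tending to one. This event depends only on $\delta$.

*Step 2 (the delivered packets say little about $Y$).* Let $\mathcal K(Y)$ be the law, over $\varrho$, of the packets delivered in $[0,N]$ for given $(y_{<0},Y,\delta)$. Let $\mathcal K^a$ be their nominal law given $(a,\delta)$, and put $\bar{\mathcal K}=\int\mathcal K(Y)f_N(Y)\,dY$.

Given $(\omega,\delta)$, the eavesdropper intercepts all these packets with probability $\exp(-\lambda\sum_{t=0}^N\delta_t)$. With $\mathbb E^{\rm n}$ denoting nominal expectation, (3) gives
$$\mathbb E^{\rm n}\big[1_{\mathcal A}\|\mathcal K(Y)-\mathcal K^a\|\big]\le(N+1)\,e^{-h+\theta N+\eta h/2}. \tag{D.1}$$

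Condition on $(y_{<0},\delta)$, with $\delta\in\mathcal A$. Let $Y'$ be a conditionally independent copy of $Y$ given $a$, and let $Y''$ be an independent copy. The pair $(Y,Y')$ is Gaussian with cross-covariance $\Sigma_N-\Sigma_N'$, so its canonical correlations are at most $1-h^{-3}$.

Gebelein's theorem [16, Ch. 10] states that square-integrable functions of two jointly Gaussian vectors have correlation at most the largest canonical correlation. For an indicator function $\varphi$, it yields
$$\mathbb E|\varphi(Y)-\varphi(Y')|\ge2h^{-3}\operatorname{Var}\varphi(Y)=h^{-3}\,\mathbb E|\varphi(Y)-\varphi(Y'')|.$$
Integrating over level sets extends the inequality between the outer terms to every $[0,1]$-valued $\varphi$.

Apply it to the mass that $\mathcal K(Y)$ gives to each cell of a finite partition, and sum over the cells. Passing to the limit along refining partitions that generate the Borel sets gives the middle inequality in
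$$\mathbb E\|\mathcal K(Y)-\bar{\mathcal K}\|\le\mathbb E\|\mathcal K(Y)-\mathcal K(Y'')\|\le h^3\,\mathbb E\|\mathcal K(Y)-\mathcal K(Y')\|\le2h^3\,\mathbb E\|\mathcal K(Y)-\mathcal K^a\|. \tag{D.2}$$
The other two follow from convexity and the triangle inequality.

*Step 3 (change of measure).* Let $\mathcal D_N=(\omega_{<0},\delta,\varrho',Y,Z)$, where $Z$ denotes the packets delivered in $[0,N]$. These data determine $a_{0:N}$, $d_{0:N}$ and $\ell_N$, through the same functions in both experiments.

With the past, $\delta$ and the seeds fixed, $y_t-y_t^\circ$ depends only on earlier outputs. The map $y^\circ_{0:N}\mapsto Y$ therefore preserves Lebesgue measure. Given $(\omega_{<0},\delta,\varrho')$, the law of $(Y,Z)$ in the recovery experiment is thus
$$e^{\ell_N}f_N(Y)\,dY\;\mathcal K(Y)(dZ).$$
In the blind experiment, it is the same expression with $\bar{\mathcal K}$ in place of $\mathcal K(Y)$.

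Let $\varphi_N\ge0$, for $N\le\bar N$, be functions of $\mathcal D_N$ with $\sum_N\varphi_N\le1$. Suppose that $\varphi_N$ vanishes unless $\ell_N+\theta N\le(1-\eta)h$. By (D.1) and (D.2), the two expectations of $1_{\mathcal A}\varphi_N$ differ by at most $2h^3(N+1)e^{-\eta h/2}$. Summing over $N$ gives
$$\mathbb E\sum_N\varphi_N\ge\bar{\mathbb E}\sum_N\varphi_N-o(1). \tag{D.3}$$

*Step 4 (evidence and cost in the blind experiment).* If $\rho(A)<1$, set $s=d-d^\circ$, $D=D_0$ and $c=c_0$. If $\rho(A)\ge1$, set instead $s=d$, $D=\mathbb E\zeta_0$ and $c=\kappa(D+\theta)$, where
$$\zeta_t=(1+\eta^{-1})\big(\|\gamma^{\rm n}_t\|^2+\|\Sigma_e^{-1/2}e_t\|^2\big)+\tfrac12\ln\big(|V_t|/|R|\big).$$
In both cases,
$$\kappa g\le1,\qquad \kappa(D+\theta)\le c. \tag{D.4}$$
Define
$$X_N=I_N(s)+(D+\theta)N,\qquad W_N=U_N(s)+cN,$$
and let $\sigma=\min\{N:X_N\ge(1-3\eta)h\}$. Then $1\le\sigma\le\bar N$. We claim that, under $\bar{\mathbb P}$,
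$$\ell_{\sigma-1}+\theta(\sigma-1)\le(1+\eta)X_{\sigma-1}+o_P(h), \tag{D.5}$$
$$(1+\eta)U_\sigma(d)\ge W_\sigma-o_P(h). \tag{D.6}$$

**Case 1: $\rho(A)<1$.** By (6),
$$\ell_N=\ell_N^\circ+\langle\gamma^\circ,\mathcal Gs\rangle_{0:N}+I_N(s),\qquad U_N(d)=U_N(d^\circ)+2\langle d^\circ,\Lambda s\rangle_{0:N-1}+U_N(s).$$
Here $s$ and $\sigma$ are functions of $(a,\delta)$, so Lemma 1 applies. Both claims follow on using $\|b\|\,o_P(\sqrt h)\le\eta'\|b\|^2+o_P(h)$, which holds for any fixed $\eta'>0$.

**Case 2: $\rho(A)\ge1$.** We have $q_N\le|2\pi R|^{-(N+1)/2}$. With (4) and (6), this gives
$$\ell_N\le(1+\eta)I_N(d)+\sum_{t=0}^N\zeta_t,$$
and the ergodic theorem proves (D.5).

Next, $d_t=(a_t-Lx_t)+L\tilde x_t$. Given $(a,\omega_{<0},\delta)$, the first term is Gaussian with covariance $\sum_{j=0}^{t-1}LA^jQ(LA^j)^\top$. Since $F$ is stable, an eigenvector of $A$ with eigenvalue of modulus at least one cannot lie in $\ker L$. As $Q\succ0$, the norm of this covariance tends to infinity.

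The second term is tight. Hence $\bar{\mathbb P}(\|d_t\|_\Lambda^2\le c/\eta)\to0$ as $t\to\infty$, uniformly over codes and policies. Markov's inequality now gives
$$c\sigma-\eta U_\sigma(d)\le c\,\#\{0\le t<\bar N:\|d_t\|_\Lambda^2\le c/\eta\}=o_P(h),$$
which is (D.6).

*Step 5 (the cost of reaching $\sigma$).* Fix $\nu>0$. Put $m=\bar{\mathbb E}\min\{W_\sigma,\nu h\}$ and $\sigma'=\max\{N\le\sigma:W_N\le\nu h\}$. Since $X$ and $W$ are nondecreasing,
$$\{t<\sigma'\}=\{X_t<(1-3\eta)h,\ W_{t+1}\le\nu h\}.$$

Fix $\omega$, the seeds and the dummy randomness, all of which are independent of $\delta$. Then $s_t1\{t<\sigma'\}$ is a bounded function of $\delta_{\le t}$. Applying (10) and averaging gives $\bar{\mathbb E}I_{\sigma'}(s)\le g\,\bar{\mathbb E}U_{\sigma'}(s)$. By (D.4),
$$m\ge\bar{\mathbb E}W_{\sigma'}\ge\kappa\,\bar{\mathbb E}X_{\sigma'}\ge\kappa(1-3\eta)h\;\bar{\mathbb P}(\sigma'=\sigma).$$
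Also $m\ge\nu h\,\bar{\mathbb P}(\sigma'<\sigma)$. The two probabilities sum to one, so
$$\frac mh\ge\Big(\frac1{\kappa(1-3\eta)}+\frac1\nu\Big)^{-1}. \tag{D.7}$$

*Step 6 (conclusion).* Let $\mathcal B_N$ be the event that $\sigma=N+1$, that $\ell_N+\theta N\le(1-\eta)h$, and that the controller has not output the current measurement correctly at any time in $[0,N]$. These events are disjoint. Each is determined by $\mathcal D_N$, because $\mathcal G$ is strictly causal.

In the blind experiment, the controller's output at time $t$ is correct with probability zero, since $y_t$ contains the independent noise $v_t$. Also, $(1+\eta)X_{\sigma-1}<(1-2\eta)h$. So (D.5) gives $\bar{\mathbb P}(\bigcup_N\mathcal B_N)\to1$.

In the recovery experiment, $\mathcal B_N$ implies $T\ge N+1$ almost surely. Apply (D.3) with
$$\varphi_N=1_{\mathcal B_N}\min\{1,\ U_{N+1}(d)/(\nu h)\}.$$
Together with (D.6), this gives
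$$\mathbb EU_T(d)\ge\bar{\mathbb E}\min\{U_\sigma(d),\nu h\}-o(h)\ge\frac m{1+\eta}-o(h).$$
Using (D.7), and letting $h\to\infty$, then $\nu\to\infty$ and $\eta\to0$, we obtain $\liminf J(\beta)/h\ge\kappa$. ∎

### E. Proof of Corollary 1

(i) Realise the larger watermark as $e+e'$, with $e'$ independent and of covariance $\Delta$. Conditioning also on $e'_{<0}$ shows that $\Sigma_N^{\rm new}\succeq\Sigma_N+G\Delta G^\top$. Splitting $Gs=\alpha Gs+(1-\alpha)Gs$ and applying Cauchy–Schwarz gives
$$I_N^{\rm new}(s)\le\alpha^2I_N(s)+\tfrac12(1-\alpha)^2\|\Delta^{-1/2}s_{0:N-1}\|^2 .$$
Thus $g^{\rm new}\le\alpha^2g+(1-\alpha)^2/(2\lambda_{\min}(\Lambda\Delta))$. Minimising over $\alpha$ proves the claim.

(ii) The rational spectrum $\Phi$ is positive definite on the unit circle. Indeed, $b^*\Phi b=0$ forces $b^*G=0$, because $\Sigma_e\succ0$. It then forces $b=0$, because $v$ enters $y$ directly and otherwise only through $G$.

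Let $\Psi$ be the outer factor of $\Phi$. Then $\mathcal G$ is the time-invariant filter $\Psi^{-1}G$, and (10) is half the squared $H_\infty$ norm of $\Psi^{-1}G\Lambda^{-1/2}$.

If $\rho(A)<1$, the process $\gamma^{\rm s}$ has spectrum $\Psi^{-1}\Phi_0\Psi^{-*}$. By the Szegő–Kolmogorov formula, $\ln|V_0|$ and $\ln|\Gamma^\star|$ are the averages of $\ln|\Phi|$ and $\ln|\Phi_0|$ over the circle. Substitution in (B.1) completes the proof. ∎
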